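\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eqdef}{\vcentcolon=}
\newcommand{\pf}{{}_{\#}}
\newcommand{\mvf}{\mathbf{MVF}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Equivalence of\\
Measure Controls and Measure Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This note gives a short, self-contained proof of the theorem of Garavello,
  Gong, and Piccoli on the equivalence of \textsl{measure controls} and
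  \textsl{measure vector fields}. For a control system on $\R^n$ with continuous
  dynamics and a compact metric control set, every measure vector field supported
  on the admissible velocities is generated by a measure control.

  The proof assigns an explicit cost to each control and realizes each velocity
  by the cheapest control that produces it. It uses no selection theorem, no
  disintegration, and no approximation of measures. The Lipschitz, convexity, and
  bounded support assumptions of the original statement are not needed.

  \medskip
  \noindent\textbf{MSC~2020:} 34H05, 34A60, 28B20.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A control system $\dot x=\hat f(x,u)$ can be described either by its inputs or by
the velocities that those inputs produce. For single trajectories, Filippov's
lemma shows that the two descriptions agree~\cite{filippov,bressan-piccoli}. The
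same question arises when the state is uncertain and is represented by a
probability measure.

In that setting, velocities are prescribed by the \textsl{measure vector fields}
of Piccoli's theory of measure differential equations~\cite{piccoli}. Inputs are
prescribed by the \textsl{measure controls} of D'Apice, Manzo, Rarit\`a, and
Piccoli~\cite{dapice}, which extend relaxed controls~\cite{artstein}. Garavello,
Gong, and Piccoli~\cite[Theorem~3]{ggp} proved that, for Lipschitz systems with a
compact control set and convex velocity sets, every admissible measure vector
field that preserves compactness of supports is generated by a measure control on
the measures supported in a given ball. This equivalence theorem is the subject
of the present note. The results of~\cite{ggp} on existence, well-posedness,
stability, and closure of trajectories do not depend on it and are not reproved
here.

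The proof in~\cite{ggp} discretizes the velocity sets by Voronoi cells, moves the
centers of the cells by Michael's selection theorem, disintegrates the measures,
selects controls measurably, and passes to the limit by Prokhorov's theorem.
Classical results offer shorter routes, since the problem is to lift a measure
through a continuous map. One may lift each measure separately, by the
Hahn--Banach and Riesz theorems or by atomic approximation and weak compactness.
One may also push it forward by a Borel right inverse of the map;
see~\cite[Section~9.1]{bogachev} and~\cite{rinkewitz}. The work then lies in
producing that inverse. Kuratowski and Ryll-Nardzewski~\cite{krn} obtain
selections as uniform limits of recursively defined maps. Filippov's
lexicographic method minimizes one coordinate after another and proves
measurability by induction. The textbook proof of the Federer--Morse
theorem~\cite{federer-morse} first represents a compact metric space as a
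continuous image of the Cantor set and then takes the least point of each fiber;
see~\cite[Section~6.9]{bogachev}.

The contribution of this note is a proof, for continuous dynamics and a compact
metric control set, that needs none of these theorems or recursive constructions.
We write down one series $c(u)$, whose decimal digits record which basic open sets
contain $u$, and we minimize it over the controls that produce a given velocity.
Since $c$ is lower semicontinuous, the minimum is attained and is a Borel function
of the state and the velocity. Since the minimizer can be read from the digits of
the minimum, it is Borel too. A pushforward then gives the measure control, on all
probability measures at once.

The existence of a Borel right inverse and its use for lifting measures are
classical, and no novelty is claimed for either. The series is, up to
normalization, Marczewski's characteristic function of a sequence of
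sets~\cite{marczewski}, and minimizing it is a form of lexicographic selection.
The closest earlier argument is the least-point proof recalled above. The
simplification is that an explicit semicontinuous function \emph{on} the control
set replaces a continuous surjection \emph{onto} it, which has to be constructed.

Section~\ref{sec:control} fixes the assumptions and definitions.
Section~\ref{sec:equivalence} states and proves the equivalence.
Appendix~\ref{sec:appendix} lists the conventions on measures.

\section{Control Systems}
\label{sec:control}

This section introduces the objects that appear in the theorem, in the notation
of~\cite{ggp}. We identify $T\R^n$ with $\R^n\times\R^n$ and consider the system
\begin{equation}
  \label{eq:system}
  \dot x=\hat f(x,u),\qquad x\in\R^n,\quad u\in U.
\end{equation}
Its vector field is the map $f\colon\R^n\times U\to T\R^n$ given by
$f(x,u)=(x,\hat f(x,u))$. Only two assumptions are made.
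\begin{enumerate}[label=\textbf{(H-\arabic*)},ref=\textup{\textbf{(H-\arabic*)}},
  align=left]
  \item\label{H1} $U$ is a nonempty compact metric space.
  \item\label{H2} $f$ is continuous.
\end{enumerate}

\subsection{Admissible Velocities}

The velocities available at $x$ form the set
$F(x)\eqdef\{\hat f(x,u)\colon u\in U\}$. The graph of $F$ is
\[
  \Gamma\eqdef\{(x,v)\in T\R^n\colon v\in F(x)\}=f(\R^n\times U).
\]

\begin{prop}
  \label{prop:closed}
  Assume~\ref{H1} and~\ref{H2}. If $C\subseteq U$ is closed, then
  $f(\R^n\times C)$ is closed. In particular, $\Gamma$ is closed.
\end{prop}

\begin{proof}
  Let $f(x_k,u_k)\to(x,v)$ with $u_k\in C$. Then $x_k\to x$ and, along a
  subsequence, $u_k\to u\in C$. By continuity, $(x,v)=f(x,u)$.
\end{proof}

\subsection{Measure Vector Fields and Measure Controls}

We write $\pi_1$ for the projection onto the state variable $x$, both on $T\R^n$
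and on $\R^n\times U$.

\begin{definition}
  A \textbf{measure vector field} ($\mvf$) is a map
  $V\colon\PP(\R^n)\to\PP(T\R^n)$ with $\pi_1\pf V[\mu]=\mu$ for all $\mu$. It is
  \textbf{associated} with~\eqref{eq:system} if $\spt(V[\mu])\subseteq\Gamma$ for
  all $\mu$.
\end{definition}

\begin{definition}
  A \textbf{measure control} is a map
  $\tilde u\colon\PP(\R^n)\to\PP(\R^n\times U)$ with $\pi_1\pf\tilde u[\mu]=\mu$
  for all $\mu$. The field it generates is
  $V^{\tilde u}[\mu]\eqdef f\pf\tilde u[\mu]$.
\end{definition}

Since $\pi_1\circ f=\pi_1$ and $f$ takes values in the closed set $\Gamma$, every
$V^{\tilde u}$ is an $\mvf$ associated with~\eqref{eq:system}.

\section{Equivalence of \texorpdfstring{$\mvf$}{MVF} and Measure Controls}
\label{sec:equivalence}

We now prove the converse of the last observation. Together, the two statements
show that associated measure vector fields and measure controls give rise to the
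same equations $\dot\mu=V[\mu]$, and hence to the same trajectories.

\begin{theorem}
  \label{thm:main}
  Assume~\ref{H1} and~\ref{H2}, and let $V$ be an $\mvf$ associated
  with~\eqref{eq:system}. Then there is a measure control $\tilde u$ such that
  \[
    V^{\tilde u}[\mu]=V[\mu]\qquad\text{for every }\mu\in\PP(\R^n).
  \]
\end{theorem}

\begin{proof}
  \textbf{Step 1: a cost that determines the control.}
  Let $B_1,B_2,\dots$ be a countable base of open sets of $U$, and define
  \[
    c(u)\eqdef\sum_{j=1}^{\infty}10^{-j}\,\chi_{B_j}(u).
  \]
  Indicators of open sets are lower semicontinuous, hence so is $c$, the supremum
  of its partial sums. The $j$-th decimal digit of $c(u)$ is $\chi_{B_j}(u)$, so
  \begin{equation}
    \label{eq:digit}
    u\in B_j\quad\Longleftrightarrow\quad
    \lfloor 10^j c(u)\rfloor\text{ is odd}.
  \end{equation}
  In particular $c$ is injective, because the sets $B_j$ separate points.

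  \medskip\noindent
  \textbf{Step 2: the cheapest control is Borel.}
  For $(x,v)\in\Gamma$, the set $\{u\in U\colon\hat f(x,u)=v\}$ is nonempty and
  compact. Let $\sigma(x,v)$ be the point of this set at which $c$ attains its
  minimum. For every $t\in\R$,
  \begin{equation}
    \label{eq:sublevel}
    \{(x,v)\in\Gamma\colon c(\sigma(x,v))\le t\}
    =f\bigl(\R^n\times\{c\le t\}\bigr),
  \end{equation}
  since both sides consist of the pairs $(x,v)$ such that some control of cost at
  most $t$ produces the velocity $v$ at $x$. The right-hand side is closed by
  Proposition~\ref{prop:closed}, so $c\circ\sigma$ is Borel.
  By~\eqref{eq:digit}, each set
  \[
    \sigma^{-1}(B_j)
    =\{(x,v)\in\Gamma\colon\lfloor 10^j c(\sigma(x,v))\rfloor\text{ is odd}\}
  \]
  is then Borel. Every open subset of $U$ is a countable union of sets $B_j$, so
  $\sigma$ is Borel.

  \medskip\noindent
  \textbf{Step 3: the measure control.}
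  The Borel map $s(x,v)\eqdef(x,\sigma(x,v))$, from $\Gamma$ to $\R^n\times U$,
  satisfies $\pi_1\circ s=\pi_1$ and $f\circ s=\mathrm{id}_\Gamma$. Each $V[\mu]$
  is a probability measure on $\Gamma$, so we may set
  \begin{equation}
    \label{eq:control}
    \tilde u[\mu]\eqdef s\pf V[\mu].
  \end{equation}
  Then $\pi_1\pf\tilde u[\mu]=\pi_1\pf V[\mu]=\mu$ and
  $f\pf\tilde u[\mu]=(f\circ s)\pf V[\mu]=V[\mu]$.
\end{proof}

The original statement is a special case.

\begin{corollary}[{\cite[Theorem~3]{ggp}}]
  Let $U$ be a nonempty compact subset of a Polish space, let $f$ be Lipschitz
  continuous, and let every $F(x)$ be convex. Let $V$ be an $\mvf$ associated
  with~\eqref{eq:system} that maps $\PP_c(\R^n)$ into $\PP_c(T\R^n)$. Then for
  each $R>0$ there is a measure control $\tilde u$ with
  $V^{\tilde u}[\mu]=V[\mu]$ whenever $\spt(\mu)\subset B(0,R)$.
\end{corollary}

\begin{proof}
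  Assumptions~\ref{H1} and~\ref{H2} hold, and the control of
  Theorem~\ref{thm:main} serves for all $R$.
\end{proof}

\begin{remark}
  The map $s$ in~\eqref{eq:control} depends on the system and on the chosen base,
  but not on $V$ or $\mu$. Thus one Borel map converts all associated measure
  vector fields into measure controls.
\end{remark}

\begin{remark}
  Neither Theorem~\ref{thm:main} nor~\cite[Theorem~3]{ggp} asserts that
  $\tilde u$ is continuous, and in general it cannot be chosen so. Take $n=1$,
  $U=[-2,2]$, $h(r)=\max\{-1,\min\{r,1\}\}$, and
  \[
    \hat f(x,u)=u-h(u),\qquad V[\mu]=(\mathrm{id},h)\pf\mu .
  \]
  Here $f$ is Lipschitz, $F(x)=[-1,1]$ is convex, and $V$ is an associated $\mvf$
  that is Lipschitz for the Wasserstein distance. For $0<|x|<1$, the only
  solution of $\hat f(x,u)=h(x)$ is $u=x+\sgn x$. Every measure control
  generating $V$ therefore satisfies $\tilde u[\delta_x]=\delta_{(x,\,x+\sgn x)}$
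  for these $x$, and this has different weak limits as $x\to0^+$ and $x\to0^-$.
\end{remark}

\appendix
\section{Probability Measures}
\label{sec:appendix}

For a separable metric space $X$, the symbol $\PP(X)$ stands for the Borel
probability measures on $X$, and $\PP_c(X)$ for those with compact support. The
support $\spt(\nu)$ of $\nu\in\PP(X)$ is the complement of the union of all open
$\nu$-null sets. Countably many of these sets have the same union, so
$\nu(\spt(\nu))=1$. Hence a closed set contains $\spt(\nu)$ exactly when it has
full measure, and in that case we regard $\nu$ as a measure on that set.

A map into a product of two separable metric spaces is Borel when its components
are. The pushforward of $\nu$ by a Borel map $\phi$ is
$(\phi\pf\nu)(A)\eqdef\nu(\phi^{-1}(A))$, and it satisfies
$\psi\pf(\phi\pf\nu)=(\psi\circ\phi)\pf\nu$.

\begin{thebibliography}{99}

\bibitem{artstein}
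Z.~Artstein.
Relaxed controls and the dynamics of control systems.
\emph{SIAM J. Control Optim.}, 16:689--701, 1978.

\bibitem{bogachev}
V.~I. Bogachev.
\emph{Measure Theory}, volume~II.
Springer, Berlin, 2007.

\bibitem{bressan-piccoli}
A.~Bressan and B.~Piccoli.
\emph{Introduction to the Mathematical Theory of Control}.
American Institute of Mathematical Sciences, Springfield, MO, 2007.

\bibitem{dapice}
C.~D'Apice, R.~Manzo, L.~Rarit\`a, and B.~Piccoli.
Relaxed controls and measure controls, 2024.
\url{https://www.iris.unisa.it/handle/11386/4890896}.

\bibitem{federer-morse}
H.~Federer and A.~P. Morse.
Some properties of measurable functions.
\emph{Bull. Amer. Math. Soc.}, 49:270--277, 1943.

\bibitem{filippov}
A.~F. Filippov.
On certain questions in the theory of optimal control.
\emph{J. SIAM Control Ser.~A}, 1:76--84, 1962.

\bibitem{ggp}
M.~Garavello, X.~Gong, and B.~Piccoli.
Properties of measure controls and their trajectories.
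arXiv preprint, February 2026.

\bibitem{krn}
K.~Kuratowski and C.~Ryll-Nardzewski.
A general theorem on selectors.
\emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.},
13:397--403, 1965.

\bibitem{piccoli}
B.~Piccoli.
Measure differential equations.
\emph{Arch. Ration. Mech. Anal.}, 233:1289--1317, 2019.

\bibitem{rinkewitz}
W.~Rinkewitz.
Compact measures and measurable weak sections.
\emph{Math. Scand.}, 91:150--160, 2002.

\bibitem{marczewski}
E.~Szpilrajn (Marczewski).
The characteristic function of a sequence of sets and some of its applications.
\emph{Fund. Math.}, 31:207--223, 1938.

\end{thebibliography}

\end{document}
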